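\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\title{Halfway to the U-turn: exact forward-only path lengths for PDMP and Hamiltonian samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-U-Turn samplers choose the length of each trajectory while simulating it. To keep the target invariant, they grow the trajectory in both directions of time, or they test the move against its reverse and sometimes reject it. We show that neither is needed. If a stationary, time-symmetric process is run forward until a consistent stopping criterion first fails, at time $T$, then its position at time $T/2$ has exactly the target law.

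We then (a) determine every rule for choosing the output time from $T$ that has this property, (b) prove that no exact sampler which adapts to all scales can guarantee to travel more than half of the length it simulates, (c) extend the construction to leapfrog and to approximate piecewise-deterministic dynamics, where the midpoint becomes a weighted median, and (d) show that one randomised forward-only rule has a Dirichlet form within a universal factor of that of every stationarity-preserving move allowed by the same criterion.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Hamiltonian Monte Carlo (HMC) and samplers built on Piecewise-Deterministic Markov Processes (PDMPs) \cite{bps,zigzag} explore a target $\pi$ by following long trajectories between refreshments of the velocity. A trajectory is useful until it begins to turn back. It is therefore tempting to simulate forward up to the first U-turn and to return a point of the path. Hoffman and Gelman \cite{nuts} observed that stopping in this way does not guarantee reversibility, and designed the No-U-Turn Sampler (NUTS) to restore it.

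The exact U-turn methods known to us all pay for this symmetry, in one of two ways. NUTS and its relatives \cite{nuts,betancourt,all,aaps,walnuts} grow the trajectory on both sides of the current point. Gibbs self-tuning \cite{gist,atlas} can instead simulate forward, but then runs a second trajectory back from the proposal and applies a Metropolis test. The samplers of Park and Atchad\'e \cite{park} also simulate in one direction, and reject when a symmetry check on the stopping condition fails. The convergence theory, including recent work \cite{durmus,bo,gruffaz,bala}, concerns the two-sided constructions.

Chevallier, Power and Sutton \cite{cps} gave a two-sided construction in continuous time, which has since been used in \cite{chevallier}. They isolated the notion of a \emph{consistent} stopping criterion, and found that, given the final window, the starting point has a triangular density which vanishes at the end where the criterion failed. This law is determined by one endpoint of the window and the first U-turn seen from that endpoint. That suggests reading their construction in reverse, starting from the endpoint, and raises a question: \emph{is backward simulation needed at all?}

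It is not. We prove four results, which to our knowledge are new.
\begin{enumerate}
\item Running forward to the stopping time $T$ and returning the position at time $T/2$ leaves $\pi$ invariant, for every consistent criterion. The resulting chain is in general not reversible. Theorem \ref{thm:exact} characterises all exact rules for choosing the output time from $T$. A random fraction $UT$ is exact if and only if the size-biased law of $U$ is symmetric about $1/2$.

\item The fraction $1/2$ is optimal, even among samplers that use both directions of time and Metropolis corrections (Theorem \ref{thm:half}). The sampler of \cite{cps} achieves $4/15$, with a simulated length that has the same law as ours.

\item For leapfrog, and for the locally adaptive PDMP approximations of \cite{cps}, the weighted median of the forward trajectory is exact (Theorem \ref{thm:numerical}). For a trajectory of one step, this is the Metropolis rule.

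\item With $U$ triangular, the forward-only sampler inherits the spectral gap of every stationarity-preserving move allowed by its criterion, up to a universal constant and for every target (Theorem \ref{thm:compare}). With the appropriate criterion, this covers NUTS and the exact sampler of \cite{cps}.
\end{enumerate}

When the target is uniform on an interval, our chains move a random fraction of the way to a randomly chosen endpoint. Such chains are classical \cite{df,mb}, and in that case the invariance of the halfway and triangular rules is known. For a general criterion the maximal valid windows overlap and their endpoints move with the starting point, so that there is no fixed interval to which that case could be applied.

Section \ref{sec:concepts} fixes the setting. Section \ref{sec:forward} classifies the exact forward-only rules, and Section \ref{sec:cost} proves the optimality of one half. Section \ref{sec:approx} treats approximate dynamics, and Section \ref{sec:compare} contains the comparison with two-sided samplers. We end with two examples and a discussion. Two longer proofs are given in the appendices.

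%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concepts}
\label{sec:concepts}

\subsection{Stationary paths}

We write $\omega=(X_t)_{t\in\R}$ for a continuous path of positions in $\R^d$. Its shifts are $\theta_s\omega=(X_{s+t})_{t\in\R}$ and its time-reversal is $R\omega=(X_{-t})_{t\in\R}$. All maps, criteria and kernels below are assumed to be jointly measurable.

\begin{assumption}[time-symmetric process]
\label{ass:process}
The law $P$ of $\omega$ is invariant under $R$ and under every $\theta_s$, and $X_0\sim\pi$.
\end{assumption}

This holds at equilibrium for the Hamiltonian flow, the Bouncy Particle Sampler (BPS) and the Zig-Zag Process, for which reversing time amounts to flipping the velocity. Sampling from $P(\cdot\mid X_0=x)$ then means refreshing the velocity and simulating from $x$. Any other stationary process can be made time-symmetric by tossing a fair coin to choose between it and its time-reversal.

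\subsection{Stopping criteria}

A stopping criterion declares each compact time interval valid or not, by looking at the path on that interval. The first condition below is the consistency condition of \cite{cps}.

\begin{assumption}[stopping criterion]
\label{ass:criterion}
\leavevmode
\begin{enumerate}
\item Single points are valid, and every subinterval of a valid interval is valid.
\item Validity is unchanged when the path and the interval are shifted or reversed together.
\item The stopping time $T=T(\omega)=\sup\{t\geq0:[0,t]\text{ is valid}\}$ is almost surely finite.
\end{enumerate}
\end{assumption}

The No-U-Turn criterion asks that
\begin{equation}
\label{eq:uturn}
(X_t-X_s)\cdot\dot X_s\geq0\quad\text{and}\quad(X_t-X_s)\cdot\dot X_t\geq0
\end{equation}
for all $s<t$ inside the interval at which the velocities exist. One may also test only pairs of event times, as in \cite{cps}, or add a cap on the length. Testing only $s=0$ does not give a consistent criterion.

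\subsection{The two-sided sampler}

The sampler of \cite[Algorithm 2]{cps} draws $\alpha$ uniformly in $(0,1)$ and grows the window $[-\alpha t,(1-\alpha)t]$ until it ceases to be valid. The criterion there depends only on events, so the failure occurs at one of the two ends. The output is drawn from the triangular density on the window that vanishes at this end. It is proved in \cite{cps} that, given the path in the window, the starting time has this same density.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Selecting path lengths without backward simulation}
\label{sec:forward}

Section \ref{subsec:algo} states the algorithm and the classification. Section \ref{subsec:blocks} solves a deterministic version of the problem on an interval, and Section \ref{subsec:transfer} transfers the solution to stationary paths. Section \ref{subsec:scalefree} describes the rules that need no tuning.

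\subsection{Algorithm}
\label{subsec:algo}

A \emph{selection rule} assigns to each $T\geq0$ the law of a random time $\tau_T\in[0,T]$.

\begin{algorithm}[H]
\caption{Forward-only No-U-Turn sampler}
\label{algo:forward}
\begin{algorithmic}[1]
\State \textbf{Input:} position $x$
\State Refresh the velocity
\State Simulate forward up to the stopping time $T$
\State Draw $\tau_T$, independently of the path given $T$
\State \textbf{Output:} $X_{\tau_T}$
\end{algorithmic}
\end{algorithm}

We call a rule \emph{exact} if Algorithm \ref{algo:forward} leaves $\pi$ invariant whenever Assumptions \ref{ass:process} and \ref{ass:criterion} hold.

\begin{theorem}[exact selection rules]
\label{thm:exact}
A selection rule is exact if and only if, for every $T>0$ and every $\varphi\in C^1(\R)$,
\begin{equation}
\label{eq:star}
\E\big[\varphi(\tau_T)+\varphi(T-\tau_T)\big]=2\varphi(0)+\int_0^T\E\,\varphi'(t-\tau_t)\dd t .
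\end{equation}
In particular, the halfway rule $\tau_T=T/2$ is exact.
\end{theorem}

\subsection{Maximal windows}
\label{subsec:blocks}

A \emph{block} consists of an interval $I=[0,L]$, a measurable curve $x:I\to\R^d$, and a family of valid compact subintervals of $I$ that satisfies the first part of Assumption \ref{ass:criterion}. For $s\in I$, let
\[
T^+(s)=\sup\{t:[s,s+t]\text{ is valid}\},\qquad T^-(s)=\sup\{t:[s-t,s]\text{ is valid}\}.
\]
The \emph{block move} from $s$ chooses a fair sign and goes to $s\pm\tau_{T^\pm(s)}$.

The functions $T^\pm$ may be discontinuous, but the maximal windows vary regularly when indexed by their midpoints. This is Minty's parametrisation of a monotone graph \cite{minty}. For $m\in I$, set
\[
\rho(m)=\sup\{t\geq0:[m-t,m+t]\text{ is valid}\},\qquad a(m)=m-\rho(m),\qquad b(m)=m+\rho(m).
\]

\begin{lemma}[midpoint coordinates]
\label{lem:midpoint}
The function $\rho$ is $1$-Lipschitz. The maps $a$ and $b$ are nondecreasing Lipschitz maps from $I$ onto $I$, with $a'+b'=2$ almost everywhere. For every bounded measurable $F$,
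\begin{align*}
\int_I F\big(s,s+T^+(s)\big)\dd s&=\int_I F\big(a(m),b(m)\big)\,a'(m)\dd m,\\
\int_I F\big(s-T^-(s),s\big)\dd s&=\int_I F\big(a(m),b(m)\big)\,b'(m)\dd m.
\end{align*}
\end{lemma}

\begin{proof}
An interval with centre $m$ and radius $t\geq|m-m_1|$ contains the interval with centre $m_1$ and radius $t-|m-m_1|$. Consistency therefore gives $\rho(m_1)\geq\rho(m)-|m-m_1|$. Since $\rho(0)=\rho(L)=0$, the claims on $a$ and $b$ follow.

For all but countably many $s\in I$, the set $a^{-1}(s)$ is a single point $m$. We claim that $s+T^+(s)=b(m)$ for such $s$. Let $t\in(s,L]$ and $m_1=(s+t)/2$. If $t<b(m)$, then $m_1<m$, so $a(m_1)<s$. This means that $\rho(m_1)>(t-s)/2$, and $[s,t]$ is valid. If $t>b(m)$, then likewise $\rho(m_1)<(t-s)/2$, and $[s,t]$ is not valid. This proves the claim.

The map $a$ pushes $a'(m)\dd m$ forward to Lebesgue measure on $I$, which gives the first identity. The second is symmetric.
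\end{proof}

\begin{proposition}
\label{prop:block}
If \eqref{eq:star} holds, then the block move preserves the uniform law on $I$.
\end{proposition}

\begin{proof}
For the halfway rule, Lemma \ref{lem:midpoint} gives, for every bounded measurable $g$,
\[
\frac12\int_I g\Big(s+\frac{T^+(s)}2\Big)\dd s+\frac12\int_I g\Big(s-\frac{T^-(s)}2\Big)\dd s=\int_I g(m)\,\frac{a'(m)+b'(m)}2\dd m=\int_I g(m)\dd m.
\]
The general case is proved in Appendix \ref{app:block}.
\end{proof}

Each direction is biased on its own, by the factors $a'$ and $b'$, and the two biases cancel. By time symmetry, refreshing the velocity already averages over the two directions.

\subsection{From blocks to stationary paths}
\label{subsec:transfer}

We use a transference argument in the manner of Calder\'on \cite{calderon}. Let $S$ be uniform on $[0,N]$ and independent of $\omega\sim P$, and cut the path at the times $N\Z-S$. The piece containing time $0$ defines a block $\mathcal B$, with $I=[0,N]$ and $x(s)=X_{s-S}$.

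\begin{lemma}[cutting a path]
\label{lem:cut}
\leavevmode
\begin{enumerate}
\item Given $\mathcal B$, the point $S$ is uniform on $I$.
\item The block move from $S$ can be coupled with a transition of Algorithm \ref{algo:forward} from $x(S)\sim\pi$ so that, with probability tending to $1$ as $N\to\infty$, both traverse the same stretch of path and return the same position.
\end{enumerate}
\end{lemma}

\begin{proof}
The block is a function of $\theta_{-S}\omega$, which is independent of $S$ by stationarity. With the sign $+$, the block move follows $\omega$ and stops at $T(\omega)\wedge(N-S)$. With the sign $-$, it follows $R\omega$ and stops at $T(R\omega)\wedge S$. Both $\omega$ and $R\omega$ have law $P$ and are independent of $S$. Since $T$ is finite, the probability that the truncation is active tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Assume \eqref{eq:star}. By Proposition \ref{prop:block} and the first part of Lemma \ref{lem:cut}, the position after the block move has the law of $x(S)$, which is $\pi$. Letting $N\to\infty$ in the second part shows that the rule is exact.

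Conversely, take an exact rule and fix a number $T>0$. Let $\pi$ be uniform on $[0,2T]$, let the particle move at unit speed with reflection at the endpoints, and use \eqref{eq:uturn} with the length capped at $T$. From $s$, the stopping time is $T\wedge(2T-s)$ when moving right and $T\wedge s$ when moving left. Let $g=\varphi'1_{[0,T)}$ and $G(y)=\int_0^yg$. Invariance of $\pi$, tested against $g$, reads
\begin{align*}
2G(T)&=\int_0^T\E\,g(s+\tau_T)\dd s+\int_T^{2T}\E\,g(s-\tau_T)\dd s+\int_0^T\E\,g(s-\tau_s)\dd s\\
&=\big[G(T)-\E\,G(\tau_T)\big]+\big[G(T)-\E\,G(T-\tau_T)\big]+\int_0^T\E\,\varphi'(s-\tau_s)\dd s,
\end{align*}
because $G$ is constant on $[T,\infty)$. As $G=\varphi-\varphi(0)$ on $[0,T]$, this is \eqref{eq:star}.

For the halfway rule, both sides of \eqref{eq:star} equal $2\varphi(T/2)$.
\end{proof}

\subsection{Scale-free rules}
\label{subsec:scalefree}

A rule is \emph{scale-free} if $\tau_T=UT$ for a random variable $U\in[0,1]$ whose law does not depend on $T$.

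\begin{proposition}
\label{prop:scalefree}
\leavevmode
\begin{enumerate}
\item A scale-free rule is exact if and only if
\begin{equation}
\label{eq:sizebias}
\E[U\,g(U)]=\E[U\,g(1-U)]\quad\text{for every bounded measurable }g.
\end{equation}
\item The halfway rule is the only exact rule, scale-free or not, with $\E\,\tau_T\geq T/2$ for every $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Polynomials are dense in $C^1[0,T]$, so it suffices to test \eqref{eq:star} on $\varphi(y)=y^n$, $n\geq1$. For a scale-free rule this gives $\E[U^n+(1-U)^n]=\E(1-U)^{n-1}$, which is \eqref{eq:sizebias} for $g(u)=u^{n-1}$. Finite measures on $[0,1]$ are determined by their moments, and the first claim follows.

For a general exact rule, taking $\varphi(y)=y^2$ gives
\[
\int_0^T\E\,\tau_t\dd t=\E\big[\tau_T(T-\tau_T)\big]=\frac{T^2}4-\E\Big(\tau_T-\frac T2\Big)^2.
\]
If $\E\,\tau_t\geq t/2$ for all $t$, the left side is at least $T^2/4$, so $\tau_T=T/2$ almost surely.
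\end{proof}

Thus $U\sim\mathrm{Beta}(k,k+1)$ is exact for every $k>0$, whereas a uniform $U$ is not. We call the case $k=1$, with density $2(1-u)$, the \emph{triangular rule}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The cost of a locally adaptive path length}
\label{sec:cost}

The halfway rule discards half of what it simulates. We first compare this with \cite{cps}, and then show that the loss cannot be avoided.

\subsection{Relation to the two-sided sampler}

In a block, fix $u\in(0,1)$. By Lemma \ref{lem:midpoint}, the map $m\mapsto(1-u)a(m)+ub(m)$ is an increasing bi-Lipschitz bijection of $I$. We write $m_u$ for its inverse. The change of variables $m=m_u(s)$ is
\begin{equation}
\label{eq:jacobian}
\dd s=\big((1-u)a'(m)+u\,b'(m)\big)\dd m .
\end{equation}
When one end of the window is pinned at an event, one of $a',b'$ vanishes, and the factor in \eqref{eq:jacobian} is the triangular density of \cite{cps}.

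\begin{proposition}
\label{prop:cps}
At stationarity, and for the same criterion, the length of the window in the two-sided sampler has the same law as $T$. Given this length, the two-sided sampler moves on average $4/15$ of it along the path, and the halfway rule moves $1/2$ of it.
\end{proposition}

\begin{proof}
In a block, let $m=m_\alpha(s)$. The window $[s-\alpha t,s+(1-\alpha)t]$ lies inside $(a(m),b(m))$ when $t<2\rho(m)$, and contains a neighbourhood of $[a(m),b(m)]$ when $t>2\rho(m)$. The growth therefore stops at length $2\rho(m)$. For uniform $s$ and $\alpha$, integrating \eqref{eq:jacobian} over $u$ shows that $m$ is uniform on $I$. By Lemma \ref{lem:midpoint}, the stopping time of the block move from a uniform point also has the law of $2\rho(m)$ with $m$ uniform. Apply this to $\mathcal B$ and let $N\to\infty$.

Given the window, the start and the output of the two-sided sampler are independent and triangular \cite{cps}. Their mean distance is the fraction $2\int_0^1u^2(1-u^2)\dd u=4/15$ of its length.
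\end{proof}

\subsection{One half is optimal}

The obstruction already appears for the uniform law on an unknown interval $[A,B]$, explored at unit speed. The following model allows any order of forward and backward simulation, any stopping rule and any accept-reject step.

\begin{definition}[local sampler]
Given $A<s<B$ and a random seed $\xi$ with a fixed law, a local sampler produces a closed interval $J\subset[A,B]$, the set of explored positions, which contains both $s$ and the output $s'$. We require that, for each $\xi$:
\begin{enumerate}
\item translating $A$, $s$ and $B$ together translates $J$;
\item if $B\notin J$, then $J$ is unchanged when $B$ is replaced by any $B'>\max J$, and likewise for $A$.
\end{enumerate}
\end{definition}

The second condition says that an endpoint is discovered only by reaching it. The simulated time is at least the length $C$ of $J$. We write $\E_L$ for expectation when $[A,B]=[0,L]$ and $s$ is uniform.

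\begin{theorem}[optimality of one half]
\label{thm:half}
Suppose that a local sampler preserves the uniform law on $[0,L]$ for every $L\in[L_0,L_1]$, where $0<L_0<L_1$. Then
\begin{equation}
\label{eq:half}
\int_{L_0}^{L_1}\Big(\E_L|s'-s|-\frac12\E_LC\Big)\frac{\dd L}{L^2}<1 .
\end{equation}
In particular, if $\E_L|s'-s|\geq\varepsilon L$ throughout this range, then for some $L$ in the range
\[
\frac{\E_L|s'-s|}{\E_LC}\leq\frac12+\frac1{\varepsilon\log(L_1/L_0)}.
\]
The halfway rule has $\E_L|s'-s|=L/4$ and ratio $1/2$ for every $L$.
\end{theorem}

\begin{proof}
Let $\delta$ be the distance from $L/2$ to $J$. Since $s,s'\in J$,
\[
|s'-s|\leq|s-L/2|+|s'-L/2|-2\delta .
\]
Both $s$ and $s'$ are uniform, so $\E_L|s'-s|\leq L/2-2\E_L\delta$. Writing $c=C/L$, the integral in \eqref{eq:half} is therefore at most
\[
\int_{L_0}^{L_1}\E_L\psi\,\frac{\dd L}L,\qquad\psi=\frac{1-c}2-\frac{2\delta}L .
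\]
We split according to the number of endpoints in $J$. If $J$ contains both, then $\psi=0$.

\emph{One endpoint.} Here $\psi=\chi(c)$, where $\chi(c)=(1-c)/2-(1-2c)_+$. The function $\chi$ is at least $-1/2$, is negative on $[0,1/3)$ and nonnegative on $[1/3,1]$, and has integral $0$. Its primitive $\Xi(y)=\int_0^y\chi$ thus satisfies $-y/2\leq\Xi(y)\leq0$ on $[0,1]$.

Let $\nu_L$ be $L$ times the law of $C$ restricted to the present event. By the two conditions in the definition, $\nu_L$ is the restriction of $\nu_{L_1}$ to $(0,L)$. The total mass of $\nu_{L_1}$ is at most $L_1$. The contribution of this event is
\[
\int\nu_{L_1}(\mathrm dC)\int_{C\vee L_0}^{L_1}\chi\Big(\frac CL\Big)\frac{\dd L}{L^2}
=\int\frac{\Xi(1\wedge (C/L_0))-\Xi(C/L_1)}{C}\,\nu_{L_1}(\mathrm dC)
\leq\int\frac{\nu_{L_1}(\mathrm dC)}{2L_1}\leq\frac12 .
\]

\emph{No endpoint.} Fix $\xi$. Two runs that meet no endpoint can be translated to a common start and placed in a common larger support, so they have the same $J-s$, say $J_0$. A run meets no endpoint exactly when $s+J_0\subset(0,L)$. With $c=|J_0|/L<1$, the average of $\psi$ over $s$, restricted to this event, is
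\[
\int_0^{1-c}\Big(\frac{1-c}2-2\operatorname{dist}\big(\tfrac12,[y,y+c]\big)\Big)\dd y=\frac{(1-c)^2-(1-2c)_+^2}2 .
\]
This is nonnegative, vanishes at $c=0$, and has integral $(\log2)/2$ against $\mathrm dc/c$ on $(0,1)$. The contribution of this event is at most $(\log2)/2$.

The total is at most $(1+\log2)/2<1$. If the ratio exceeded $1/2+\eta$ for all $L$ in the range, the integral would be at least $\eta\varepsilon\log(L_1/L_0)$, since $\E_LC\geq\varepsilon L$. This gives the second claim. For the halfway rule, $C$ is uniform on $[0,L]$ and $|s'-s|=C/2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Forward-only samplers for approximate dynamics}
\label{sec:approx}

A numerical trajectory is not stationary, and its states must be weighted. Weights along a trajectory are standard in HMC \cite{neal,betancourt,walnuts,tran}. We use them as a clock: each state lasts for a time equal to its weight, and a scale-free rule is applied in this new time.

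\subsection{Steps and Metropolis ratios}

Let $\mu$ be a law on phase space with position marginal $\pi$. Let $z\mapsto\bar z$ be an involution that preserves $\mu$ and the position, such as the velocity flip. A \emph{step} from $z$ is a random object $w\sim q(z,\cdot)$ with starting state $z$ and some final state $z'$. We assume that steps have an involution $w\mapsto\bar w$, where $\bar w$ goes from $\overline{z'}$ to $\bar z$.

Let $M=\int\mu(\mathrm dz)\,q(z,\cdot)$, let $\bar M$ be its image under the involution, and let $h$ be the density of $M$ with respect to $M+\bar M$. As in \cite{tierney,all}, the \emph{Metropolis ratio} is $r(w)=h(\bar w)/h(w)$, with $r(w)=0$ if $h(w)=0$. When $r(w)>0$ we have $r(\bar w)=1/r(w)$. Since $M+\bar M$ is invariant under the involution,
\begin{equation}
\label{eq:ratio}
\int F(\bar w)\,1_{r(w)>0}\,M(\mathrm dw)=\int F(w)\,r(w)\,M(\mathrm dw)\qquad\text{for all }F\geq0 .
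\end{equation}

For a leapfrog step, $r=e^{H(z)-H(z')}$. For a PDMP, a step can be an approximate path of fixed duration, simulated with any of the locally adaptive rate approximations of \cite{cps}. Then $r$ is the ratio in \cite[Algorithm 1]{cps}, with the direction of time included in $z$ and flipped by the involution.

A \emph{chain} is a finite sequence of states joined by steps. A criterion is now a set of valid chains, of bounded length, which contains all single states and is closed under reversal and under passing to consecutive subchains.

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{Forward-only No-U-Turn sampler with weights}
\label{algo:weighted}
\begin{algorithmic}[1]
\State \textbf{Input:} position $x$
\State Draw $z_0\sim\mu(\cdot\mid x)$, and set $p_0=1$, $n=0$
\Loop
\State Draw a step $w\sim q(z_n,\cdot)$
\State If $r(w)=0$, or if appending $w$ makes the chain invalid, discard $w$ and leave the loop
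\State Let $z_{n+1}$ be the final state of $w$, set $p_{n+1}=p_n\,r(w)$, and increase $n$ by one
\EndLoop
\State Draw $V\sim\mathrm{unif}(0,1)$ and $U$ independently, and set $t_j=V+p_1+\dots+p_j$ for $0\leq j\leq n$
\State \textbf{Output:} the position of $z_j$, for the smallest $j$ with $t_j\geq U t_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[weighted rules]
\label{thm:numerical}
If $U$ satisfies \eqref{eq:sizebias}, then Algorithm \ref{algo:weighted} leaves $\pi$ invariant. In particular, this holds for the weighted median $U=1/2$.
\end{theorem}

For the proof, draw $z_0\sim\mu$. Generate steps from $z_0$ to fill the positive sites of $\Z$. Independently, generate steps from $\bar z_0$ and reverse them to fill the negative sites. On each side, stop just before the first step with ratio $0$, if there is one. We again write $\omega$ for this two-sided sequence, $P$ for its law and $X_j$ for its positions. Its weights are defined up to a common factor by $p_{j+1}=p_j\,r(w_{j+1})$, where $w_{j+1}$ joins site $j$ to site $j+1$.

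Cut $\Z$ into groups of $N$ consecutive sites, with an independent uniform offset. For the occupied sites in the group containing $0$, lay half-open cells of lengths $p_j$ end to end, normalised so that the first has length $1$. Let $I$ be the closure of their union, and let $x(\cdot)$ equal $X_j$ on cell $j$. An interval is valid if the cells that it meets form a valid chain. This defines a block $\mathcal B$. Let $S$ be uniform in the cell of site $0$.

\begin{lemma}[cutting a numerical trajectory]
\label{lem:cut2}
For $U$ satisfying \eqref{eq:sizebias}, both parts of Lemma \ref{lem:cut} hold for this block and Algorithm \ref{algo:weighted}.
\end{lemma}

\begin{proof}
Relabel the group as $\{1,\dots,N\}$, so that the starting site $i$ is uniform. Fix $k\leq l$. For $k\leq i\leq l$, let $M_i$ be the law of the chain on the sites $k,\dots,l$ generated from site $i$, restricted to the event that all its ratios are positive.

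Compare $M_i$ with $M_{i+1}$. Under the first, $w_{i+1}$ is drawn from $M$. Under the second, $\bar w_{i+1}$ is drawn from $M$. Given this step, the rest of the chain is generated in the same way in both cases. Hence \eqref{eq:ratio} gives $M_{i+1}=r(w_{i+1})M_i$.

Given the chain, the probability that the occupied sites of the group are exactly $k,\dots,l$ depends on $k$, $l$, $z_k$ and $z_l$, but not on $i$. So, given these sites and their chain, the starting site is $i$ with probability proportional to $p_i$. It follows that $S$ is uniform on $I$ given $\mathcal B$.

For the second part, the fraction of the starting cell that lies ahead of $S$ is uniform, in either direction. We take it to be $V$. With the sign $+$, we then have $T^+(S)=p_i\,t_n$, unless the run reaches the end of the group. That event has probability $O(1/N)$, because valid chains have bounded length. The point $S+UT^+(S)$ lies in the cell selected by the algorithm. Indeed, \eqref{eq:sizebias} with $g=1_{\{1\}}$ gives $U<1$ almost surely, so ties have probability zero. With the sign $-$, the same argument applies to the run from $\bar z_0\sim\mu$, using $r(\bar w)=1/r(w)$.
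\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:numerical}]
By Propositions \ref{prop:block} and \ref{prop:scalefree} and Lemma \ref{lem:cut2}, the position after the block move has law $\pi$ for every $N$. Let $N\to\infty$.
\end{proof}

\begin{remark}[Metropolis rule]
If the valid chains are those with at most one step, and $U=1/2$, the algorithm moves exactly when $V<r(w)$. This is the Metropolis rule.
\end{remark}

\begin{remark}[linear number of tests]
\label{rmk:dyadic}
The criterion may also use the random hierarchy of dyadic intervals of $\Z$ that underlies NUTS, in which independent fair coins decide whether each dyadic interval containing $0$ is the left or the right half of the next. Its law is invariant under shifts and reversal, so it can be included in $\omega$ without changing the proofs. Declare a chain valid if it respects the length cap and no dyadic interval strictly contained in it fails \eqref{eq:uturn} at its endpoints. This \emph{dyadic criterion} is consistent. It needs $O(n)$ tests for $n$ steps, in place of the $O(n^2)$ tests noted as a limitation in \cite{cps}.
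\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with two-sided samplers}
\label{sec:compare}

A sampler that looks both ways has more information, and might be expected to mix much faster on some targets. We show that its gain per iteration is bounded by a universal constant. This section covers both the exact setting of Section \ref{sec:forward} and the numerical setting of Section \ref{sec:approx}.

\begin{definition}[admissible move]
An admissible move is a random time $\sigma$, which may depend on the whole two-sided trajectory $\omega\sim P$ and on further randomness, such that the stretch between $0$ and $\sigma$ is valid and $\theta_\sigma\omega\sim P$. In the numerical setting, $\sigma$ is an occupied site. Its kernel $Q$ is the conditional law of $X_\sigma$ given $X_0$.
\end{definition}

The usual samplers are of this kind, because they select a window and then update the current time in a way that preserves its conditional law. The exact two-sided sampler of \cite{cps} is admissible for its own criterion. NUTS, with multinomial or biased progressive selection as formulated in \cite{durmus}, is admissible for the dyadic criterion. So is HMC with any fixed number of steps in a random direction, if invalid trajectories are rejected.

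Norms and inner products below are those of $L^2(\pi)$. For a $\pi$-invariant kernel $Q$, we write $\mathcal E_Q(f)=\langle f,f-Qf\rangle$, which is half the mean squared jump of $f$.

\begin{theorem}[universal comparison]
\label{thm:compare}
Let $K$ be the kernel of Algorithm \ref{algo:forward} or \ref{algo:weighted} with the triangular rule. Let $Q$ be the kernel of any admissible move for the same dynamics and criterion.
\begin{enumerate}
\item For every $f\in L^2(\pi)$,
\[
\mathcal E_Q(f)\leq200\big(\|f\|^2-\|Kf\|^2\big)\leq400\,\mathcal E_K(f).
\]
\item If $\mathcal E_Q(f)\geq\gamma\Var_\pi f$ for all $f$, then $\|K^nf-\pi(f)\|^2\leq(1-\gamma/200)^n\Var_\pi f$ for all $f$ and $n$.
\item If $Q$ is reversible, then for every $f\in L^2(\pi)$ and $\lambda\in(0,1)$,
\[
\sum_{n\geq0}\lambda^n\langle f,K^nf\rangle\leq400\sum_{n\geq0}\lambda^n\langle f,Q^nf\rangle .
\]
\end{enumerate}
\end{theorem}

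For centred $f$, the last inequality compares integrated autocorrelations as $\lambda\to1$.

\begin{proof}
By continuity, it suffices to prove the first part for bounded $f$. Let $X'$ be the output of the algorithm from $X_0\sim\pi$. Let $D(f)$ be the expected conditional variance of $f(X')$ given all the randomness except $U$. The law of total variance and the invariance of $\pi$ give
\begin{equation}
\label{eq:totalvar}
D(f)\leq\E\Var\big(f(X')\mid X_0\big)=\|f\|^2-\|Kf\|^2 .
\end{equation}

Cut the trajectory as in Lemma \ref{lem:cut} or \ref{lem:cut2}, with a grid independent of $(\omega,\sigma)$. Let $D_N(f)$ be the expected variance of $f$ after the block move, given $\mathcal B$, $S$ and the sign. The second part of these lemmas gives $D_N(f)\to D(f)$. Apply Lemma \ref{lem:technical} of Appendix \ref{app:technical} to the function $f(x(\cdot))$ on $\mathcal B$. It provides a function $G_{\mathcal B}$, and since $S$ is uniform given $\mathcal B$,
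\[
\E\,G_{\mathcal B}(S)^2\leq100\,D_N(f).
\]

Let $(\mathcal B',S')$ be the block and the point obtained from the same grid when time $\sigma$ is taken as the origin. The grid is stationary and independent of $(\omega,\sigma)$, and $\theta_\sigma\omega\sim P$. Hence $(\mathcal B',S')$ has the same law as $(\mathcal B,S)$.

Let $A_N$ be the event that no cut separates $0$ from $\sigma$. Its probability tends to $1$. On $A_N$ we have $\mathcal B'=\mathcal B$, and the interval between $S$ and $S'$ is valid. Lemma \ref{lem:technical} then gives
\[
\E\big[(f(X_\sigma)-f(X_0))^2\,1_{A_N}\big]\leq\E\big(G_{\mathcal B}(S)+G_{\mathcal B'}(S')\big)^2\leq400\,D_N(f).
\]
Letting $N\to\infty$ yields $\mathcal E_Q(f)\leq200\,D(f)$. The first part follows from \eqref{eq:totalvar} and the identity $\|f\|^2-\|Kf\|^2=2\mathcal E_K(f)-\|f-Kf\|^2$.

For the second part, iterate the first on centred functions.

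For the third, let $g=(1-\lambda K)^{-1}f$. The first part gives
\[
\langle g,(1-\lambda Q)g\rangle=(1-\lambda)\|g\|^2+\lambda\mathcal E_Q(g)\leq400\,\langle g,(1-\lambda K)g\rangle=400\,\langle f,g\rangle .
\]
The operator $1-\lambda Q$ is self-adjoint and positive definite, so the Cauchy--Schwarz inequality gives
\[
\langle f,g\rangle^2\leq\langle f,(1-\lambda Q)^{-1}f\rangle\,\langle g,(1-\lambda Q)g\rangle .
\]
Together these yield $\langle f,g\rangle\leq400\,\langle f,(1-\lambda Q)^{-1}f\rangle$, which is the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}

\subsection{Standard Gaussian}

For $\mathcal N(0,I_d)$, the Hamiltonian flow is $X_t=x\cos t+v\sin t$. At stationarity, both expressions in \eqref{eq:uturn}, divided by $d\,(t-s)$, converge in probability to $\sin(t-s)/(t-s)$ as $d\to\infty$, uniformly on bounded sets. Hence $T$ converges to half a period. The halfway rule stops at a quarter period in the limit, where $X_t=v$. It therefore finds the integration time that gives independent draws, while being exactly invariant in every dimension.

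\subsection{Uniform distribution}

For reflected motion on $[0,1]$, a scale-free rule moves from $x$ to $y=x+U(1-x)$ or to $y=x-Ux$, with equal probabilities. This chain is not reversible unless $U=0$ almost surely. Indeed, reversibility and mirror symmetry would make the law of $(x,y)$ invariant under $(x,y)\mapsto(1-y,1-x)$. Given $y>x$, the variables $x$ and $1-y$ would then have the same law. But $x$ is uniform given this event, and $1-y<1-x$.

The same example shows why Theorem \ref{thm:compare} uses a random $U$. The halfway kernel maps $\cos4\pi x$ to $\cos2\pi x$, which has the same norm, while independent sampling is an admissible move. One can use the triangular rule with probability $\varepsilon$ and the halfway rule otherwise. By convexity of the squared norm, Theorem \ref{thm:compare} then holds with $200$ and $400$ divided by $\varepsilon$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
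\section{Discussion}

Consistency of the stopping criterion is enough to make a locally adaptive path length exact, without backward simulation or detailed balance. The halfway rule attains the best possible guarantee on distance travelled per unit of simulated time. The triangular rule shows that looking backward improves mixing per iteration by at most a constant factor.

These results have limits. Theorem \ref{thm:half} is a worst-case statement for exact dynamics, and other samplers may do better on particular targets. Theorem \ref{thm:compare} compares iterations and not gradient evaluations, and its constants are not optimised. Only the law of the position is preserved, so the algorithms refresh the velocity fully. Algorithm \ref{algo:weighted}, as written, stores its trajectory, and for PDMPs it requires a choice of step duration. Finally, we have not carried out numerical experiments, and the performance of the weighted median against tuned implementations of NUTS remains to be measured.

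%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}
\bibitem{bps} A. Bouchard-C\^ot\'e, S. J. Vollmer, and A. Doucet, ``The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method,'' \emph{J. Amer. Statist. Assoc.}, vol. 113, 2018.
\bibitem{zigzag} J. Bierkens, P. Fearnhead, and G. Roberts, ``The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data,'' \emph{Ann. Statist.}, vol. 47, 2019.
\bibitem{nuts} M. D. Hoffman and A. Gelman, ``The No-U-Turn sampler: adaptively setting path lengths in Hamiltonian Monte Carlo,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
\bibitem{betancourt} M. Betancourt, ``A conceptual introduction to Hamiltonian Monte Carlo,'' arXiv:1701.02434.
\bibitem{all} C. Andrieu, A. Lee, and S. Livingstone, ``A general perspective on the Metropolis--Hastings kernel,'' arXiv:2012.14881.
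\bibitem{aaps} C. Sherlock, S. Urbas, and M. Ludkin, ``The apogee to apogee path sampler,'' \emph{J. Comput. Graph. Statist.}, vol. 32, 2023.
\bibitem{walnuts} N. Bou-Rabee, B. Carpenter, T. S. Kleppe, and S. Liu, ``The within-orbit adaptive leapfrog No-U-Turn sampler,'' arXiv:2506.18746.
\bibitem{gist} N. Bou-Rabee, B. Carpenter, and M. Marsden, ``GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo,'' arXiv:2404.15253.
\bibitem{atlas} C. Modi, ``ATLAS: adapting trajectory lengths and step-size for Hamiltonian Monte Carlo,'' arXiv:2410.21587.
\bibitem{park} J. Park and Y. Atchad\'e, ``Markov chain Monte Carlo algorithms with sequential proposals,'' arXiv:1907.06544.
\bibitem{durmus} A. Durmus, S. Gruffaz, M. Kailas, E. Saksman, and M. Vihola, ``On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn samplers,'' arXiv:2307.03460.
\bibitem{bo} N. Bou-Rabee and S. Oberd\"orster, ``Mixing of the No-U-Turn sampler and the geometry of Gaussian concentration,'' arXiv:2410.06978.
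\bibitem{gruffaz} S. Gruffaz, K. Kim, F. Guehtar, H. Duval-Decaix, and P. Trautmann, ``A theoretical comparison of No-U-Turn sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets,'' arXiv:2603.18640.
\bibitem{bala} K. Balasubramanian, ``A profile-separation framework for quantitative convergence of No-U-Turn samplers,'' arXiv:2608.06336.
\bibitem{cps} A. Chevallier, S. Power, and M. Sutton, ``Towards practical PDMP sampling: Metropolis adjustments, locally adaptive step-sizes, and NUTS-based time lengths,'' arXiv:2503.11479.
\bibitem{chevallier} A. Chevallier, ``Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it: a sub-$\sqrt d$ algorithm for Gaussian-tailed targets,'' arXiv:2606.19909.
\bibitem{df} P. Diaconis and D. Freedman, ``Iterated random functions,'' \emph{SIAM Rev.}, vol. 41, 1999.
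\bibitem{mb} S. McKinlay and K. Borovkov, ``On explicit form of the stationary distributions for a class of bounded Markov chains,'' \emph{J. Appl. Probab.}, vol. 53, 2016.
\bibitem{minty} G. J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol. 29, 1962.
\bibitem{calderon} A. P. Calder\'on, ``Ergodic theory and translation-invariant operators,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 59, 1968.
\bibitem{neal} R. M. Neal, ``An improved acceptance procedure for the hybrid Monte Carlo algorithm,'' \emph{J. Comput. Phys.}, vol. 111, 1994.
\bibitem{tran} J. H. Tran, T. S. Kleppe, and N. Bou-Rabee, ``Locally adaptive step sizes for Hamiltonian Monte Carlo methods,'' arXiv:2610.16506.
\bibitem{tierney} L. Tierney, ``A note on Metropolis--Hastings kernels for general state spaces,'' \emph{Ann. Appl. Probab.}, vol. 8, 1998.
\bibitem{hajlasz} P. Haj{\l}asz, ``Sobolev spaces on an arbitrary metric space,'' \emph{Potential Anal.}, vol. 5, 1996.
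\bibitem{hl} G. H. Hardy and J. E. Littlewood, ``A maximal theorem with function-theoretic applications,'' \emph{Acta Math.}, vol. 54, 1930.
\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Technical lemma}
\label{app:technical}

The following pointwise bound is modelled on Haj{\l}asz's description of Sobolev functions \cite{hajlasz}. We use the Hardy--Littlewood maximal theorem \cite{hl} in this form: for nonnegative $h\in L^2(\R)$, each of the functions $h^*_\pm(m)=\sup_{t>0}t^{-1}\int_0^th(m\pm y)\dd y$ has $L^2$ norm at most $2\|h\|_2$.

Fix a block and a bounded measurable $f:I\to\R$. Write $\ell=b-a=2\rho$, and $f_m(u)=f(a(m)+u\ell(m))$ for $u\in[0,1]$. Let $e_\pm(m)$ and $v_\pm(m)$ be the mean and variance of $f_m$ under the densities $k_+(u)=2(1-u)$ and $k_-(u)=2u$. Set
\[
g(m)=\Big(\frac{a'(m)v_+(m)+b'(m)v_-(m)}2\Big)^{1/2},\qquad \mathcal D=\int_Ig(m)^2\dd m .
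\]
By Lemma \ref{lem:midpoint}, $\mathcal D/L$ is the expected variance of $f$ after a triangular block move from a uniform point, given that point and the sign.

\begin{lemma}
\label{lem:technical}
There is a function $G:I\to[0,\infty]$ with $\int_IG^2\leq100\,\mathcal D$ such that
\[
|f(s)-f(t)|\leq G(s)+G(t)\quad\text{whenever }[s,t]\text{ is valid}.
\]
\end{lemma}

\begin{proof}
Let $k(u)=6u(1-u)$, and consider the window average $c(m)=\int_0^1k(u)f_m(u)\dd u$.

\emph{Step 1: distance from $f$ to its window averages.} We have $c-e_\pm=\int(k-k_\pm)(f_m-e_\pm)$ and $\int(k-k_\pm)^2/k_\pm=1/2$. The Cauchy--Schwarz inequality gives $(c-e_\pm)^2\leq v_\pm/2$, and so $\int k_\pm(f_m-c)^2\leq\frac32v_\pm$. Define
\[
G_1(s)=\Big(\int_0^1\big(f(s)-c(m_u(s))\big)^2\dd u\Big)^{1/2}.
\]
The change of variables \eqref{eq:jacobian} gives
\[
\int_IG_1^2=\int_I\int_0^1\frac{a'(m)k_+(u)+b'(m)k_-(u)}2\,\big(f_m(u)-c(m)\big)^2\dd u\dd m\leq\frac32\,\mathcal D .
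\]

\emph{Step 2: variation of the window averages.} For $a<b$,
\[
c=\frac6{(b-a)^3}\int_a^b(y-a)(b-y)f(y)\dd y
\]
is a $C^1$ function of $(a,b)$. Hence $m\mapsto c(m)$ is locally Lipschitz on the open set $O=\{\rho>0\}$. Differentiating,
\[
\partial_ac=\frac1\ell\int_0^1\kappa(u)f_m(u)\dd u,\qquad\kappa(u)=6(1-u)(3u-1).
\]
Since $\int\kappa=0$ and $\int\kappa^2/k_+=9/2$, we get $|\partial_ac|\leq\ell^{-1}\sqrt{9v_+/2}$. By symmetry, $|\partial_bc|\leq\ell^{-1}\sqrt{9v_-/2}$. As $a'+b'=2$, Jensen's inequality gives
\[
|c'(m)|\leq\frac3{\sqrt2}\,\frac{g(m)}{\rho(m)}\quad\text{for almost every }m\in O .
\]
Define $G_2(s)=\int_O1_{|s-m|\leq\rho(m)}\,|c'(m)|\dd m$. For nonnegative $h\in L^2(I)$, extended by zero,
\[
\int_IG_2\,h\leq\frac3{\sqrt2}\int_O\frac{g(m)}{\rho(m)}\int_{m-\rho(m)}^{m+\rho(m)}h(s)\dd s\dd m
\leq\frac3{\sqrt2}\int_Ig\,(h_+^*+h_-^*)\leq6\sqrt{2\mathcal D}\,\|h\|_2 .
\]
Therefore $\|G_2\|_2\leq6\sqrt{2\mathcal D}$.

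\emph{Step 3: the pointwise bound.} Set $G=\infty$ at the countably many endpoints of components of $O$, and $G=G_1+G_2$ elsewhere. Then
\[
\|G\|_2\leq\big(\sqrt{3/2}+6\sqrt2\big)\sqrt{\mathcal D}\leq10\sqrt{\mathcal D}.
\]

Let $[s,t]$ be valid, with $s<t$. Then $(s,t)\subset O$, so we may assume that $s,t\in O$. The set $\{m:a(m)\leq s\leq b(m)\}$ is a compact interval, because $a$ and $b$ are continuous and nondecreasing. It lies in $O$, since $\rho(m)=0$ would force $m=s$. It contains every $m_u(s)$, and it contains $\bar m=(s+t)/2$. Thus $|c(m_u(s))-c(\bar m)|\leq G_2(s)$ for every $u\in(0,1)$. Averaging over $u$ gives
\[
|f(s)-c(\bar m)|\leq G_1(s)+G_2(s).
\]
The same bound holds at $t$, with the same $\bar m$, and the triangle inequality finishes the proof.
\end{proof}

The function $G$ is given by explicit formulas in $\rho$ and $f$, so it depends measurably on the block.

\section{Proof of Proposition \ref{prop:block}}
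\label{app:block}

Let $g$ be a smooth compactly supported function on $\R$, and let $G$ be a primitive of $g$. Write $\ell=b-a$. By Lemma \ref{lem:midpoint}, it suffices to show that
\begin{equation}
\label{eq:goal}
\int_I\Big(a'\,\E\,g(a+\tau_\ell)+b'\,\E\,g(b-\tau_\ell)\Big)\dd m=2\int_Ig .
\end{equation}
We show that the integrand is a derivative. Define
\[
\Psi(y,T)=\E\big[G(y+\tau_T)+G(y+T-\tau_T)\big],\qquad h(y,t)=\E\,g(y+t-\tau_t).
\]
Applying \eqref{eq:star} to $G(y+\cdot)$ gives
\[
\Psi(y,T)=2G(y)+\int_0^Th(y,t)\dd t ,
\]
so $\Psi$ is Lipschitz on bounded sets. From its definition,
\[
\partial_y\Psi(y,T)=\E\,g(y+\tau_T)+h(y,T).
\]
Applying \eqref{eq:star} to $g(y+\cdot)$ shows that this derivative is jointly continuous.

Let $\mathcal N$ consist of $0$ and of all $T$ that fail to be a Lebesgue point of $h(y,\cdot)$ for some rational $y$. It is a null set. Since $h$ is Lipschitz in $y$, uniformly in $t$, we have $\partial_T\Psi(y,T)=h(y,T)$ for every $y$ and every $T\notin\mathcal N$. As $\partial_y\Psi$ is continuous, $\Psi$ is differentiable at all such points.

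A Lipschitz function has derivative zero almost everywhere on the preimage of a null set. So, for almost every $m$, either $\ell(m)\notin\mathcal N$ or $\ell'(m)=0$. In the first case the chain rule applies. In the second, the variation of $\ell$ contributes nothing to first order, because $\Psi$ is Lipschitz. In both cases,
\[
\frac{\mathrm d}{\mathrm dm}\Psi\big(a(m),\ell(m)\big)=a'\,\partial_y\Psi(a,\ell)+(b'-a')\,h(a,\ell)=a'\,\E\,g(a+\tau_\ell)+b'\,\E\,g(b-\tau_\ell).
\]
The function $m\mapsto\Psi(a(m),\ell(m))$ is Lipschitz, and its values at $0$ and $L$ are $2G(0)$ and $2G(L)$. Integrating its derivative proves \eqref{eq:goal}. \qed

\end{document}
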